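# The Price of Partitioning in Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Partition-based kernel ridge regression (KRR) cuts the input space into cells and fits each cell from its own responses. Existing analyses show that this preserves rates of convergence under conditions on the target, the design and the partition. We compare its actual risk with the actual risk of whole KRR, for each target separately.

Given $m$ landmarks in $\mathbb R^d$, we construct a random partition into $O_d(m)$ cells and add a low-dimensional correction to each local fit. For every Gaussian scale mixture kernel, every design and every target, the resulting risk is at most $1+O_d(\epsilon)$ times that of whole KRR, plus $\sigma^2m\epsilon^{1-d}/n$ up to logarithmic factors. Up to logarithms, no estimator based on a balanced partition has a smaller additive term. The two risks therefore agree to first order, or the partitioned one is smaller, until $m$ comes within logarithmic factors of the degrees of freedom of whole KRR. We prove the corresponding bound on the generalization error under an arbitrary covariate distribution. We also show that the "goodness of partition" assumption of Tandon, Si, Ravikumar and Dhillon, once rescaled, holds for every distribution with constant tending to one.

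## 1 Introduction

Solving KRR directly on $n$ samples takes $O(n^3)$ time. A common remedy is to partition the input space, solve a small problem in each cell, and answer each query from the cell that contains it. Tandon, Si, Ravikumar and Dhillon [19] argued that this is also statistically preferable to whole KRR. Their argument rests on a *goodness* assumption: the effective dimensions of the cells should add up to no more than a constant times the global effective dimension. They tested this assumption numerically.

Three questions remain. Do good partitions exist? Can a partitioned estimator be as accurate as whole KRR on every problem? How many cells can it afford?

We answer these questions in fixed dimension $d$ for all Gaussian scale mixtures. This class contains the Gaussian, Laplace, Matérn and rational quadratic kernels, at every bandwidth and smoothness. Let $\hat f_{whole}$ be whole KRR with penalty $\lambda$, and let $\sigma^2$ be the noise variance. We construct an estimator $\hat f_C$ on $O_d(m)$ cells, none of which sees the responses of another, such that

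$$
\text{risk}(\hat f_C)\;\le\;(1+O_d(\epsilon))\,\text{risk}(\hat f_{whole})+O_d\!\Big(\frac{\sigma^2 m}{n\,\epsilon^{d-1}}\log^{2d}\frac{2}{\epsilon\lambda}\Big).
$$

In fixed design this holds with no condition on the points or on the target (Theorem 1). In random design it holds for every covariate distribution and every bounded target when $n\lambda\gtrsim1/\epsilon$, with constants that also depend on the signal-to-noise ratio (Theorem 2). The dependence on $m$, $n$ and $\epsilon$ in Theorem 1 is optimal up to logarithms, even among nonlinear estimators (Theorem 4). The partition depends on neither the kernel nor $\lambda$, and it satisfies the rescaled goodness condition for every distribution (Theorem 3).

Plain local KRR does not have the first property. Whatever penalties the cells use, it can lose a factor of order $m$ (Proposition 1). Our estimator adds to each cell a few unpenalized features, which span the influence that the rest of the sample would have had on that cell. Distant points act through polynomials. Nearby points act through a thin layer along the cell boundary. On an irregular design a particular layer may carry all the degrees of freedom of the problem. We show that a random layer of relative width $\epsilon$ carries only an $O_d(\epsilon)$ share of them, up to the additive term above, and only an $O_d(\epsilon)$ share of the squared bias.

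### 1.1 Related Work

Zhang, Duchi and Wainwright [20] split the sample at random and average the fits. For spatial partitions, Meister and Steinwart [11] and Hamm and Steinwart [8] obtain nearly minimax rates for Gaussian kernels, assuming a smooth target and a regular support or design. The rates in [19] and in Mücke [14] cover general kernels, but assume that local and global effective dimensions are compatible.

Carratino, Vigogna, Calandriello and Rosasco [3] replace that assumption by the smallest principal angle $\theta$ between the local feature spaces. For fixed design and a target in the RKHS, they recover the usual bias and variance bounds, multiplied by $1+m^2\cos\theta$ and $1+\cos^2\theta/\lambda$ respectively. We scale the local penalties as they do. Szabó, Hadji and van der Vaart [18] prove adaptive contraction rates for spatially distributed Gaussian processes. In their univariate examples with known smoothness, the number of cells may come within a logarithm of the effective dimension.

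All of these works compare upper bounds or rates. We know of no earlier comparison of the risks themselves that holds for every target and design, even up to a constant factor.

Several of our tools are borrowed:

- The local fit has the form of Speckman's estimator for partially linear models [17]. Bing and Wang [2] study KRR with unpenalized linear terms. Patchwork kriging [15] repairs cell boundaries by coupling neighboring fits.
- Low-rank approximation of distant interactions underlies multipole methods and hierarchical matrices [7].
- The partition uses Ruppert's local feature size [16], random shifts [1], quadtree compression [9] and the farthest-first ordering [6]. The exponent $1/d$ is that of geometric separators [12].
- Locality of an inverse is obtained by polynomial approximation, as in [4].
- The passage to random design adapts the leave-one-out arguments of [5, 13].

Section 2 fixes notation and Section 3 defines the estimator. Section 4 bounds its bias and variance. Section 5 states the main theorems and Section 6 the lower bounds. The proofs are in the appendix.

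## 2 Preliminaries and Problem Setup

**Conventions.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Distances and diameters in $\mathbb R^d$ refer to the sup norm $|\cdot|$. Cubes are axis-parallel. A cube $Q$ has side $\ell(Q)$, and $2Q$ is the open concentric cube of side $2\ell(Q)$. The letter $\kappa$ and the symbol $\lesssim$ denote constants that depend **only on $d$**.

**Kernels.** Throughout,
$$K(x,x')=\int_{[0,\infty)} e^{-t\|x-x'\|^2}\,d\nu(t)$$
for a probability measure $\nu$. By Schoenberg's theorem, these are the normalized continuous radial kernels that are positive definite in every dimension.

**Kernel Ridge Regression.** We observe $y_j=f^*(x_j)+\eta_j$ for $j\le n$. Fix $0<\lambda\le1$ and put $\rho=n\lambda$. Whole KRR minimizes $\frac1n\sum_j(y_j-g(x_j))^2+\lambda\|g\|_{\mathcal H}^2$ over the RKHS $\mathcal H$ of $K$.

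Our matrices are indexed by $N$ points. Here $N=n$ in fixed design, and $N=n+1$ when a query point is appended. Let $G$ be the kernel matrix, let $f=(f^*(x_j))_j$, and put
$$A=G(G+\rho I)^{-1},\qquad B=I-A=\rho(G+\rho I)^{-1}.$$

**Prediction Error.** In fixed design we use $\mathrm{Err}_n(\hat f)=\frac1n\sum_j(\hat f(x_j)-f^*(x_j))^2$. In random design, with covariate distribution $\mathcal P$, we use $\mathrm{Err}(\hat f)=\|\hat f-f^*\|^2_{L_2(\mathcal P)}$.

**Partition-specific notation.** Fix a partition $\{C_i\}$ of $\mathbb R^d$. For a matrix $X$, let $X_{in}$ retain the entries whose two points share a cell, and let $X_{out}=X-X_{in}$. Note that $\|X_{in}\|\le\|X\|$. We write $X[U,U']$ for the submatrix with row points in $U$ and column points in $U'$, and $1_U$ for multiplication by the indicator of $U$. Put
$$A_{loc}=G_{in}(G_{in}+\rho I)^{-1},\qquad B_{loc}=I-A_{loc},\qquad \gamma=\operatorname{Tr}A_{loc}-\operatorname{Tr}A .$$
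Thus $A_{loc}$ is plain local KRR, with penalty $\lambda n/n_i$ in a cell that holds $n_i$ points.

As in [19], let $\Sigma=\mathbb E[K(x,\cdot)\otimes K(x,\cdot)]$ and $S(\lambda)=\operatorname{Tr}\Sigma(\Sigma+\lambda)^{-1}$. Define $\Sigma_i$ and $S_i(\lambda)$ in the same way, with the indicator of $C_i$ inside the expectation. Let $p_i=\mathcal P(C_i)$.

Finally, for $m\ge2$ and $0<\epsilon\le1/12$, put
$$\Psi=m\,\epsilon^{1-d}\log^{2d}\frac{2}{\epsilon\lambda}.$$

## 3 The Corrected DC-estimator: $\hat f_C$

**The partition.** Let $Z\subset\mathbb R^d$ be any set of at least two and at most $m$ *landmarks*. Let $r(x)$ be the distance from $x$ to its second nearest landmark. The function $r$ is positive and $1$-Lipschitz.

Given a dyadic grid of half-open cubes and $0<t\le1/8$, let $\mathcal W_t$ consist of the maximal grid cubes $Q$ with $\ell(Q)\le t\inf_Qr$. These partition $\mathbb R^d$. For $x\in Q$, maximality gives $2\ell(Q)>t(r(x)-2\ell(Q))$, and hence
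$$t\,r(x)/3\le\ell(Q)\le t\,r(x).\tag{1}$$

In the *random grid*, the standard cubes of side $2^k$ are translated by $\sum_{j<k}2^j\omega_j$, where the $\omega_j$, $j\in\mathbb Z$, are independent and uniform on $\{0,1\}^d$. Each level is then uniformly shifted. The *blocks* are the cubes of $\mathcal W_{1/8}$ in the random grid.

A block with center $c$ is *$\Lambda$-thin* if the set $Y=\{z\in Z:|z-c|\le\Lambda r(c)\}$ has diameter less than $r(c)/\Lambda$. We then call $Y$ its *cluster*. The cells are as follows:

- All $10$-thin blocks with the same cluster are merged into one cell.
- Every other block is a cell by itself.

Call a block *deep* if it is $1000$-thin. A deep block is $10$-thin with the same cluster. For each cluster $Y$, fix $z\in Y$ and put $a=\operatorname{diam}Y$ and $a'=\operatorname{dist}(z,Z\setminus Y)$, with $a'=\infty$ if $Y=Z$.

Let $\operatorname{dep}(x)$ be the distance from $x$ to the complement of its cell. This function is $1$-Lipschitz on $\mathbb R^d$. The *boundary layer* of relative width $t$ is
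$$\Gamma_t=\{x:\operatorname{dep}(x)\le t\,r(x)\}.$$

**Lemma 1 (Geometry).**

(a) *For every grid, there are $\lesssim m$ blocks that are not deep, and $\lesssim m$ cells.*

(b) *The deep blocks of a merged cell $C$ lie in $\{500a<|x-z|<a'/500\}$. Moreover, $\{80a\le|x-z|\le a'/80\}\subset C\setminus\Gamma_{1/3}$.*

(c) *$\mathbb P(x\in\Gamma_t)\le96\,d\,t$ for every $x$ and $t>0$.*

(d) *Suppose the landmarks are $m$ independent draws from a distribution. With probability at least $1-1/m$, every cell has mass $\lesssim(\log m)/m$ after at most one point is removed from it.*

The removed point in (d) accounts for atoms, which no partition can split. If all $m$ draws coincide, we add an arbitrary second landmark. Part (d) applies to the empirical distribution as well as to $\mathcal P$.

**The correction.** The form of the kernel enters through the following standard fact.

**Lemma 2 (Far field).** *Let $0<\delta<1$. There is an integer $p\lesssim\log(2/\delta)$ such that, for every cube $Q$, there are $p^d$ polynomials $\varphi^Q_\alpha$ and $p^d$ functions $\psi^Q_\alpha$ with*
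$$\Big|K(x,x')-\sum_\alpha\varphi^Q_\alpha(x)\psi^Q_\alpha(x')\Big|\le\delta\qquad(x\in Q,\ x'\notin2Q).$$

Set $\delta=\epsilon\lambda/2$, so that $N\delta\le\epsilon\rho$. Set $J=\lceil\log_2(1/\epsilon)\rceil$ and $h=\epsilon/(2J)$. The *tiles* are the cubes of $\mathcal W_h$ in the standard, nonrandom grid. A *boundary tile* is a tile that meets $\Gamma_{4\epsilon}$.

If $2T$ meets $2T'$, then (1) and the Lipschitz property show that the tiles $T$ and $T'$ have comparable sides. We can therefore color the tiles with $\chi=\chi(d)$ colors so that tiles of one color have disjoint doubles. Put $\tau=\rho/(2\sqrt\chi)$. Let $U_T$ be the span of the left singular vectors of $G[T,2T]$ with singular value greater than $\tau$.

We cut each cell $C$ into pieces and attach features to each piece.

1. For each boundary tile $T$, the piece $C\cap T$ receives the polynomials $\varphi^T_\alpha$ and the vectors in $U_T$.
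2. Suppose $x\in C$ lies in no boundary tile and its block $W$ is not deep. Let $Q(x)$ be the largest cube of the random grid with $x\in Q(x)\subset W$ and side at most $\operatorname{dep}(x)/3$. The piece $\{x:Q(x)=Q\}$ receives the polynomials $\varphi^Q_\alpha$.
3. The rest of $C$, if any, lies in deep blocks and forms one piece. It receives the functions $\psi^{Q_1}_\alpha$ for $Q_1=\{|x-z|\le80a\}$. If $a'<\infty$, it also receives the polynomials $\varphi^{Q_2}_\alpha$ for $Q_2=\{|x-z|\le a'/500\}$.

Each feature is evaluated at the sample points of its piece and set to zero elsewhere. Let $V_C\subset\mathbb R^N$ be the span of the features of $C$, and let $V=\bigoplus_CV_C$. Given the partition, $V_C$ depends only on the covariates in $C$ and in the doubles of the tiles that meet $C$.

**The fit.** Each cell runs local KRR with an offset from $V_C$, chosen to minimize the residual sum of squares:
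$$\hat v=\arg\min_{v\in V}\|B_{loc}(y-v)\|^2,\qquad \hat f_C=\hat v+A_{loc}(y-\hat v).$$
This problem separates over the cells. Let $\Pi$ be the orthogonal projection onto $(B_{loc}V)^\perp$, which is block diagonal. Then
$$\hat f_C=(I-B_C)y,\qquad B_C=\Pi B_{loc}.\tag{2}$$

To predict at a new point $x$, we append it as $x_{N}$, with $N=n+1$, and return the response that would leave no residual there:
$$\hat f_C(x)=\operatorname{clip}_{[-M,M]}\Big(-\sum_{k\le n}(B_C)_{Nk}\,y_k\big/(B_C)_{NN}\Big).\tag{3}$$
Here $M$ is a bound on $|f^*|$, and we return $0$ if $(B_C)_{NN}\le0$. Only responses in the cell of $x$ enter (3). With $B$ in place of $B_C$ and without clipping, (3) is exactly $\hat f_{whole}(x)$, by block inversion. As with the estimator of [5], the local fit is recomputed with the query covariate included.

## 4 Generalization Error of $\hat f_C$

We begin with a decomposition that is valid for any partition and any spaces $V_C$.

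**Lemma 3 (Error Decomposition).** *The matrix $\Xi=B_{in}-B_{loc}$ satisfies*
$$\Xi=\rho^{-2}\big(B_{loc}G_{out}BG_{out}B_{loc}\big)_{in},\qquad0\preceq\Xi\preceq I,\qquad\operatorname{Tr}\Xi=\gamma.\tag{4}$$
*In fixed design, if the noise has mean zero and covariance $\sigma^2I$, then*
$$n\,\mathbb E_\eta\mathrm{Err}_n(\hat f_{whole})=\|Bf\|^2+\sigma^2\operatorname{Tr}A^2,$$
$$n\,\mathbb E_\eta\mathrm{Err}_n(\hat f_C)\le\|B_Cf\|^2+\sigma^2\big(\operatorname{Tr}A^2+2\gamma+\dim V\big).$$

It remains to compare $B_Cf$ with $Bf$ and to bound $\gamma+\dim V$. In the rest of this section the points and landmarks are arbitrary and fixed, and $\mathbb E_\omega$ averages over the grid.

### 4.1 Interaction Control

Let $P_T$ be the orthogonal projection onto $U_T$. Define an $N\times N$ matrix $R$ by
$$R[T,2T]=(I-P_T)\,G[T,2T]$$
for each boundary tile $T$, with all other entries zero. This is the part of the short-range interaction that the features miss.

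**Lemma 4 (Interactions).** *We have $\|R_{in}\|\le\rho/2$ and $\|R_{out}\|\le\rho$. There is a matrix $F$, with entries bounded by $\delta$, such that*

- *$(G-R-F)_{out}\,v\in V$ for every $v\in\mathbb R^N$;*
- *$(G-R-F)_{in}\,u\in V$ for every $u$ supported in $\Gamma_\epsilon$.*

### 4.2 Bounds on Bias and Variance

**Lemma 5 (Bias).** *For every $f\in\mathbb R^N$, $\ \mathbb E_\omega\|B_Cf\|^2\le(1+\kappa\epsilon)\|Bf\|^2$.*

For a matrix $X$ with singular values $s_j$, define
$$\Phi(X)=\sum_j\min(1,s_j^2/\rho^2)=\min_{X'}\big\{\operatorname{rank}X'+\|X-X'\|_F^2/\rho^2\big\}.\tag{5}$$
The second equality is the Eckart–Young theorem. Since $\min(1,t)\le2t/(1+t)$, we have $\Phi(G)\le4\operatorname{Tr}A^2$.

**Lemma 6 (Variance).** *Let $\Delta$ be a diagonal matrix that does not depend on the grid, with $\|\Delta\|\le\tau/2$. Then*
$$\mathbb E_\omega[\gamma+\dim V]\lesssim\epsilon\,\Phi(G-\Delta)+\Psi .$$

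We take $\Delta=0$ except in the proof of Theorem 2.

## 5 Bounds under Specific Designs

### 5.1 Fixed design

**Theorem 1.** *Let the points $x_1,\dots,x_n$, the landmarks and the target $f^*$ be arbitrary. Let the noise have mean zero and covariance $\sigma^2I$. Averaging over the noise and the grid,*
$$\mathbb E\,\mathrm{Err}_n(\hat f_C)\le(1+\kappa\epsilon)\,\mathbb E\,\mathrm{Err}_n(\hat f_{whole})+\kappa\,\frac{\sigma^2\Psi}{n}.$$
*In particular, if the choice $\epsilon=(m/\operatorname{Tr}A^2)^{1/d}\log^2(2/\lambda)$ is at most $1/12$, it gives*
$$\frac{\mathbb E\,\mathrm{Err}_n(\hat f_C)}{\mathbb E\,\mathrm{Err}_n(\hat f_{whole})}\le1+\kappa\Big(\frac m{\operatorname{Tr}A^2}\Big)^{1/d}\log^2\frac2\lambda\qquad\text{for every }f^*.$$

The ratio is thus at most $1+o(1)$, uniformly over targets, whenever $m=o\big(\operatorname{Tr}A^2/\log^{2d}(2/\lambda)\big)$. For a larger additive term, the randomness can be removed.

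**Corollary 1.** *Let $0<\theta\le1/3$. Run the construction with $\epsilon=\theta^3$ and with $\theta\tau$ in place of $\tau$. In the setting of Theorem 1, there is one grid for which, simultaneously for all $f^*$,*
$$\mathbb E_\eta\mathrm{Err}_n(\hat f_C)\le(1+\kappa\theta)\,\mathbb E_\eta\mathrm{Err}_n(\hat f_{whole})+\kappa\,\frac{\sigma^2m}{n\,\theta^{3d-1}}\log^{2d}\frac2{\theta\lambda}.$$

### 5.2 Random design

**Theorem 2.** *Let the samples be i.i.d. with an arbitrary covariate distribution $\mathcal P$ on $\mathbb R^d$. Suppose that*
$$|f^*|\le M,\qquad \mathbb E[\eta\mid x]=0,\qquad 0<\sigma^2\le\mathbb E[\eta^2\mid x]\le M^2 .$$
*Use the first $m\le n$ covariates as landmarks, and predict by (3). If $n\lambda\ge4\sqrt\chi$, then, averaging over the sample and the grid,*
$$\mathbb E\,\mathrm{Err}(\hat f_C)\le\Big(1+\kappa\epsilon\frac{M^2}{\sigma^2}+\frac3{n\lambda}\Big)\,\mathbb E\,\mathrm{Err}(\hat f_{whole})+\kappa\,\frac{M^2\Psi}n .$$

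Both estimators use the same $n$ samples. Nothing is assumed about the density, support or tails of $\mathcal P$, about eigenfunctions, or about the smoothness of $f^*$.

### 5.3 Goodness of the partition

The goodness measure of [19] is $g(\lambda)=\sum_iS_i(\lambda p_i)/S(\lambda)$. It corresponds to using the same penalty $\lambda$ in every cell. Since $\Sigma_i\preceq\Sigma$, we have
$$\sum_iS_i(t)\ge\sum_i\operatorname{Tr}\Sigma_i(\Sigma+t)^{-1}=S(t),$$
and hence $g(\lambda)\ge S(\lambda\max_ip_i)/S(\lambda)$. If the eigenvalues of $\Sigma$ are of exact order $j^{-v}$, this lower bound is of order $(\max_ip_i)^{-1/v}$. So $g$ cannot remain bounded as the cells shrink. With the penalties $\lambda/p_i$, the relevant sum is $\sum_iS_i(\lambda)$, and for this sum the assumption becomes a theorem.

**Theorem 3.** *For every distribution $\mathcal P$ on $\mathbb R^d$ and every set of landmarks,*
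$$S(\lambda)\le\mathbb E_\omega\sum_iS_i(\lambda)\le(1+\kappa\epsilon)S(\lambda)+\kappa\Psi .$$
*In particular, if $(m/S(\lambda))^{1/d}\log^2(2/\lambda)\le1/12$, then*
$$\mathbb E_\omega\frac{\sum_iS_i(\lambda)}{S(\lambda)}\le1+\kappa\Big(\frac m{S(\lambda)}\Big)^{1/d}\log^2\frac2\lambda .$$

## 6 Lower Bounds

Call an estimator *$m$-local* if it has the following form. Without looking at the responses, it chooses a partition of $\mathbb R^d$ with at most $n/m$ sample points per cell. It then estimates $f^*$ on each cell from the responses of that cell. It may be randomized and nonlinear, and it may use all the covariates.

**Theorem 4.** *Let $K(x,x')=e^{-\|x-x'\|^2}$ and let the noise be $\mathcal N(0,\sigma^2I)$. There is $c=c(d)>0$ with the following property. Let $m\ge2$ and $0<\epsilon\le c$, and put $q=\lfloor2c\,m^{1/d}/\epsilon\rfloor$ and $\lambda=q^{-d}$. Let $n$ be any multiple of $q^d$, and place $n/q^d$ sample points at each site of $\{1,\dots,q\}^d$. Then for every $m$-local estimator $\hat f$ there is a target $f^*$ with*
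$$\mathbb E\,\mathrm{Err}_n(\hat f)\ge(1+\epsilon)\,\mathbb E\,\mathrm{Err}_n(\hat f_{whole})+c^d\,\frac{\sigma^2m}{n\,\epsilon^{d-1}}.$$

By Lemma 1(d), a suitable set of $O_d(m\log m)$ landmarks makes $\hat f_C$ an $m$-local estimator on this design. Theorems 1 and 4 therefore match up to a power of $\log(m/\epsilon)$.

Finally, the correction cannot be replaced by a better choice of local penalties.

**Proposition 1.** *Take $n$ distinct points and $K(x,x')=\frac12+\frac12e^{-t\|x-x'\|^2}$, with $t$ sufficiently large. Let $f^*\equiv1$, $\sigma^2=1/n$, $\lambda=n^{-3/4}$ and $m\le\sqrt n$. Whole KRR has risk at most $18n^{-3/2}$. On any partition with at most $n/m$ points per cell, plain local KRR has risk at least $mn^{-3/2}/25$, for any local penalties that do not depend on the responses.*

In this example Theorem 1, with $\epsilon=1/12$, bounds the risk of $\hat f_C$ by $O_d(n^{-3/2}+mn^{-2}\log^{2d}n)$.

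## 7 Conclusion

In fixed dimension, a corrected partition estimator matches whole KRR to first order on every target, for every Gaussian scale mixture kernel and every design. The number of cells may come within logarithmic factors of the degrees of freedom, and the tradeoff between cells and accuracy is determined up to logarithms.

The constants grow rapidly with $d$ and have not been optimized, and we make no claim about practical performance. Two questions remain in random design: whether the fit can be made independent of the query covariate, and what happens when $n\lambda$ stays bounded.

## 8 Appendix

### 8.1 Proof of Lemma 1

**Part (b).** Let $W$ be $\Lambda$-thin, with $\Lambda\ge10$, center $c$ and cluster $Y$. Write $r=r(c)$. The second nearest landmark to $c$ lies in $Y$, and $a<r/\Lambda$. Hence $0.9r\le|c-z|\le1.1r$ and $a'>(\Lambda-1.1)r$. Points of $W$ are within $r/16$ of $c$, so
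$$W\subset\{\Lambda a/2<|x-z|<2a'/\Lambda\}.\tag{6}$$
Taking $\Lambda=1000$ gives the first claim.

Conversely, suppose $t=|x-z|$ lies in $[40a,a'/40]$. Then $r(x)\le1.025t$, so the center $c$ of the block of $x$ is within $0.065t$ of $x$. The points of $Y$ are at distance between $0.9t$ and $1.1t$ from $c$, and all other landmarks are farther than $38t$. This block is therefore $10$-thin with cluster $Y$, and $x\in C$.

If $t\in[80a,a'/80]$, the same argument applies to every point within $t/2$ of $x$. Thus $\operatorname{dep}(x)\ge t/2>r(x)/3$.

**Part (a).** The bounds above give $a'>a$ for every choice of $z\in Y$. So if two clusters intersect, the one of smaller diameter is contained in the other. The clusters thus form a laminar family of sets of size at least two, and there are fewer than $m$ of them. Every unmerged cell is a block that is not deep, so it remains to count those blocks.

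Order the landmarks so that each $z_j$ is farthest from its predecessors, and let $t_j$ be its distance to them, with $t_1=\infty$. The $t_j$ are nonincreasing. For any $u>0$, every landmark is within $u$ of $\{z_j:t_j\ge u\}$.

Suppose $W$ is not deep, and let $r=r(c)$ at its center $c$. Then two landmarks within $1000r$ of $c$ are at least $r/1000$ apart. Taking $u=r/3000$, we find $i<j$ with $t_j\ge r/3000$ and with $z_i,z_j$ within $1001r$ of $c$. Also $t_j\le|z_i-z_j|\le2002r$. By (1), $\ell(W)$ is comparable to $t_j$, and $W$ lies within $O(t_j)$ of $z_j$. Blocks are disjoint, so each $j$ accounts for $\lesssim1$ of them.

**Part (c).** By (1), the side of the block of $x$ is one of at most two powers of two in $[r(x)/24,r(x)/8]$. If $x\in\Gamma_t$, then $x$ is within $tr(x)$ of a grid hyperplane at that level. For each level, this has probability at most $48dt$.

**Part (d).** A block contains at most one landmark, by (1). A merged cell lies in $\{5a<|x-z|<a'/5\}$, by (6), and this set contains no landmark. So each cell, after at most one point is removed, lies in a landmark-free difference of two boxes. Such differences have VC dimension $v\lesssim1$. By the $\varepsilon$-net theorem [10], with probability at least $1-1/m$, every set in the class that misses all $m$ draws has mass $O(v\log m/m)$. ∎

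### 8.2 Proof of Lemma 2

The class of kernels is invariant under translation and scaling, so take $Q=[-1,1]^d$. Put $s=1/(4\sqrt d)$. Let $x=u+iv\in\mathbb C^d$ have each coordinate in the Bernstein ellipse with semi-axes $\cosh s$ and $\sinh s$. For $|x'|\ge2$,
$$\|v\|\le\sqrt d\sinh s<0.3,\qquad\|u-x'\|\ge2-\cosh s>0.9 .$$
Hence $\operatorname{Re}\sum_k(x_k-x'_k)^2=\|u-x'\|^2-\|v\|^2>0$. It follows that $K(\cdot,x')$ is holomorphic and bounded by $1$ on this product of ellipses.

By Cauchy's estimate, its tensor Chebyshev coefficients satisfy $|\psi_\alpha(x')|\le2^de^{-s(\alpha_1+\dots+\alpha_d)}$. Keeping the terms with all $\alpha_k<p$ leaves an error of at most $d\,2^d(1-e^{-s})^{-d}e^{-sp}$ on $Q$. ∎

### 8.3 Proof of Lemma 3

Applying the resolvent identity twice gives
$$B=B_{loc}-\rho^{-1}B_{loc}G_{out}B_{loc}+\rho^{-2}B_{loc}G_{out}BG_{out}B_{loc}.$$
The middle term has no within-cell entries. This proves the formula for $\Xi$ and shows that $\Xi\succeq0$. Also $\Xi\preceq B_{in}\preceq I$, and $\operatorname{Tr}\Xi=\operatorname{Tr}B-\operatorname{Tr}B_{loc}=\gamma$.

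A linear estimator $(I-X)y$ has $n\,\mathbb E_\eta\mathrm{Err}_n=\|Xf\|^2+\sigma^2\|I-X\|_F^2$. Since $I-B_C=(I-\Pi)+\Pi A_{loc}$ and the two terms have orthogonal ranges,
$$\|I-B_C\|_F^2\le\dim V+\|A_{loc}\|_F^2 .$$
Finally, $A_{in}=A_{loc}-\Xi$, so $\|A\|_F^2\ge\|A_{loc}-\Xi\|_F^2\ge\|A_{loc}\|_F^2-2\gamma$. ∎

### 8.4 Proof of Lemma 4

Each point lies in at most $\chi$ of the cubes $2T$. Therefore
$$\|Rv\|^2\le\tau^2\sum_T\|1_{2T}v\|^2\le\chi\tau^2\|v\|^2 .$$
So $\|R\|\le\rho/2$, which gives both norm bounds.

Fix a cell $C$ and an index $k$ with $x_k\notin C\setminus\Gamma_\epsilon$. It suffices to show that, on each piece of $C$, column $k$ of $G-R$ is entrywise within $\delta$ of a combination of the features of that piece. These errors define $F$, and its remaining entries are set to zero.

*Type 1.* If $x_k\in2T$, the column of $G-R$ restricted to $T$ lies in $U_T$. Otherwise the column of $R$ vanishes on $T$, and Lemma 2 applies with $Q=T$.

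*Type 2.* The rows of $R$ vanish on the piece. Let $Q=Q(x)$. Since $x$ lies in no boundary tile, $\operatorname{dep}(x)>4\epsilon r(x)$. Any $x'\in2Q$ has $|x'-x|\le\frac32\ell(Q)\le\operatorname{dep}(x)/2$. Hence $x'\in C$, and
$$\operatorname{dep}(x')\ge\operatorname{dep}(x)/2>\epsilon r(x)+\epsilon\operatorname{dep}(x)/2\ge\epsilon r(x').$$
Thus $2Q\subset C\setminus\Gamma_\epsilon$. So $x_k\notin2Q$, and Lemma 2 applies.

*Type 3.* The rows of $R$ again vanish. By Lemma 1(b), the piece lies in $Q_2\setminus2Q_1$, and either $|x_k-z|<80a$ or $|x_k-z|>a'/80$. In the first case $x_k\in Q_1$, and we apply Lemma 2 to $Q_1$ with the arguments of $K$ exchanged. In the second case $x_k\notin2Q_2$, and we apply it to $Q_2$. ∎

### 8.5 Proof of Lemma 5

Put $b=Bf$, so that $f=(G_{in}+\rho I+G_{out})b/\rho$. Then
$$B_Cf=\Pi\big(b+\rho^{-1}B_{loc}G_{out}b\big).\tag{7}$$
We will replace the second term by a vector supported in the boundary layer. Define
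$$u=\rho^{-1}\sum_{l=0}^{J-1}(-R_{in}/\rho)^l\,R_{out}b .$$

**Support of $u$.** Suppose $R_{jk}\ne0$. By (1), $|x_j-x_k|\le\frac32h\,r(x_j)$. Since $r$ and $\operatorname{dep}$ are $1$-Lipschitz, this has two consequences:

- If $x_j$ and $x_k$ lie in different cells, then both lie in $\Gamma_{2h}$.
- If $x_k\in\Gamma_t$ with $t\le\epsilon$, then $x_j\in\Gamma_{t+2h}$.

As $2hJ=\epsilon$, the vector $u$ is supported in $\Gamma_\epsilon$. The first consequence also gives $R_{out}b=R_{out}1_{\Gamma_\epsilon}b$. By Lemma 4, $\|u\|\le2\|1_{\Gamma_\epsilon}b\|$, and therefore
$$\|b+u\|^2\le\|b\|^2+8\|1_{\Gamma_\epsilon}b\|^2 .\tag{8}$$

**Remainder.** Summing the series gives $(R_{in}+\rho I)u=R_{out}b-(-R_{in}/\rho)^JR_{out}b$. By Lemma 4,
$$G_{out}b-(G_{in}+\rho I)u-w\in V,\qquad\text{where } w=(-R_{in}/\rho)^JR_{out}b+F_{out}b-F_{in}u .$$
Both $F_{in}$ and $F_{out}$ have norm at most $N\delta\le\epsilon\rho$, and $2^{-J}\le\epsilon$. Hence $\|w\|\le4\epsilon\rho\|b\|$.

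**Overall bound.** Since $\Pi B_{loc}$ annihilates $V$, equation (7) becomes
$$B_Cf=\Pi\big(b+u+\rho^{-1}B_{loc}w\big).$$
So $\|B_Cf\|\le\|b+u\|+4\epsilon\|b\|$. Using (8) and $\|b+u\|\le3\|b\|$,
$$\|B_Cf\|^2\le(1+26\epsilon)\|b\|^2+8\|1_{\Gamma_\epsilon}b\|^2 .$$
The vector $b$ does not depend on the grid. Lemma 1(c) therefore gives $\mathbb E_\omega\|1_{\Gamma_\epsilon}b\|^2\le96d\epsilon\|b\|^2$. ∎

### 8.6 Proof of Lemma 6

Let $\mathcal B$ be the random set of boundary tiles. Write $G'=G-\Delta$ and $G'_T=G'[T,2T]$.

**Step 1: counting tiles.** Let $x\in T\cap\Gamma_{4\epsilon}$. By Lemma 1(b), the block $W$ of $x$ is not deep. By (1), $x$ is within $96\epsilon\,\ell(W)$ of $\partial W$, and $h\ell(W)\le\ell(T)\le24h\ell(W)$. Comparing volumes, each such $W$ accounts for $\lesssim\epsilon h^{-d}$ tiles. Hence, for every grid,
$$p^d|\mathcal B|\lesssim p^dm\,\epsilon h^{-d}\lesssim\Psi.\tag{9}$$
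The center of a boundary tile lies in $\Gamma_{5\epsilon}$. By Lemma 1(c),
$$\pi_T:=\mathbb P(T\in\mathcal B)\le480\,d\epsilon.\tag{10}$$
Every block that meets $T$ has side at least $\ell(T)$, so $T$ meets at most $2^d$ cells.

**Step 2: counting features.** Let $Q=Q(x)$ be a type 2 cube that is strictly smaller than its block $W$. Maximality gives $\ell(Q)>\operatorname{dep}(x)/6$. So $Q$ is within $6\ell(Q)$ of $\partial W$, and $\ell(Q)>\epsilon\ell(W)$. There are $\lesssim2^{k(d-1)}$ such cubes of side $2^{-k}\ell(W)$, and hence $\lesssim J\epsilon^{1-d}$ type 2 pieces in each block that is not deep. There are fewer than $m$ pieces of type 3. With (9),
$$\dim V\le2^d\sum_{T\in\mathcal B}\dim U_T+\kappa\Psi.\tag{11}$$

**Step 3: reduction to tiles.** By (4), and because $\Pi$ is block diagonal,
$$\gamma=\operatorname{Tr}(I-\Pi)\Xi+\operatorname{Tr}\Pi\Xi\le\dim V+\rho^{-2}\|\Pi B_{loc}G_{out}\|_F^2 .$$
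Lemma 4 lets us replace $G_{out}$ by $R_{out}+F_{out}$ in the last term. Since $\|F_{out}\|_F\le\rho$,
$$\gamma\le\dim V+2\rho^{-2}\|R_{out}\|_F^2+2.\tag{12}$$

By Weyl's inequality, $G'_T$ has at least $\dim U_T$ singular values above $\tau/2$. Therefore
$$\dim U_T\le4(\rho/\tau)^2\,\Phi(G'_T).\tag{13}$$
With $\Delta_T=\Delta[T,2T]$, write
$$R[T,2T]=(I-P_T)G'_T-P_T\Delta_T+\Delta_T .$$
The singular values of the first term are at most those of $G'_T$, and also at most $\frac32\tau\le\rho$. Its squared Frobenius norm is thus at most $\rho^2\Phi(G'_T)$. That of the second term is at most $\rho^2\dim U_T$. The third term does not contribute to $R_{out}$. Combining these bounds with (11)–(13),
$$\gamma+\dim V\lesssim(\rho/\tau)^2\sum_{T\in\mathcal B}\Phi(G'_T)+\Psi.\tag{14}$$

**Step 4: adding up the tiles.** We claim that every finite family $\mathcal F$ of tiles satisfies
$$\sum_{T\in\mathcal F}\Phi(G'_T)\lesssim\Phi(G')+p^d|\mathcal F|.\tag{15}$$
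By (5), $\Phi$ is additive on direct sums, does not increase on passing to submatrices, and satisfies $\Phi(X-X')\le2\Phi(X)+2\Phi(X')$.

At the cost of a factor $\chi$, assume that $\mathcal F$ is nonempty and of one color. Then
$$G'\Big[\bigcup_{T\in\mathcal F}T,\ \bigcup_{T\in\mathcal F}2T\Big]=\bigoplus_{T\in\mathcal F}G'_T+X .$$
In the rows of $T$, the matrix $X$ vanishes on the columns in $2T$ and agrees with $G$ on the other columns. Applying Lemma 2 to each $T$ shows that $X$ is entrywise within $\delta$ of a matrix of rank at most $p^d|\mathcal F|$. So $\Phi(X)\le p^d|\mathcal F|+1$, and (15) follows.

**Step 5: averaging.** The numbers $\Phi(G'_T)$ do not depend on the grid. By (10) and (15),
$$\mathbb E_\omega\sum_{T\in\mathcal B}\Phi(G'_T)=\int_0^{480d\epsilon}\sum_{T:\,\pi_T>t}\Phi(G'_T)\,dt\lesssim\epsilon\,\Phi(G')+p^d\sum_T\pi_T .$$
The last term equals $p^d\,\mathbb E_\omega|\mathcal B|$, which is $\lesssim\Psi$ by (9). Substitute this into (14) and use $(\rho/\tau)^2=4\chi$. ∎

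### 8.7 Proof of Theorem 1 and Corollary 1

Insert Lemmas 5 and 6, with $\Delta=0$, into Lemma 3, and use $\Phi(G)\le4\operatorname{Tr}A^2$. This proves the first inequality of the theorem.

For the second, note that $\operatorname{Tr}A^2\le\operatorname{Tr}G/\rho=1/\lambda$. The stated $\epsilon$ is therefore at least $\lambda/3$, so $\log\frac2{\epsilon\lambda}\lesssim\log\frac2\lambda$. Hence $\Psi\lesssim\epsilon\operatorname{Tr}A^2$. The risk of whole KRR is at least $\sigma^2\operatorname{Tr}A^2/n$, so the additive term is absorbed.

For the corollary, the threshold $\theta\tau$ gives $\|R_{out}\|\le\theta\rho$. By (7) and Lemma 4,
$$\|B_Cf\|\le(1+\theta+\epsilon)\|Bf\|$$
for every grid and every $f$. By (14), the bound of Lemma 6 with $\Delta=0$ is multiplied by $\theta^{-2}$. Hence some grid has $\gamma+\dim V\lesssim\theta\operatorname{Tr}A^2+\theta^{-2}\Psi$. Apply Lemma 3 to that grid. ∎

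### 8.8 Proof of Theorem 2

Take $N=n+1$ i.i.d. samples, and let $\sigma_k^2=\mathbb E[\eta_k^2\mid x_k]$. For a matrix $X$, let $X^\circ$ be $X$ with its diagonal set to zero, and put $\|X\|_\sigma^2=\sum_{j,k}X_{jk}^2\sigma_k^2$. Write $\beta_j$, $\beta_j^{loc}$ and $\beta_j^C$ for the diagonal entries of $B$, $B_{loc}$ and $B_C$.

A positive definite matrix satisfies $(X^{-1})_{jj}\ge1/X_{jj}$. So $\beta_j$ and $\beta_j^{loc}$ lie in $[\beta_0,1]$, where $\beta_0=\rho/(1+\rho)\ge3/4$. The matrix $B_{loc}-B_C=(I-\Pi)B_{loc}$ has trace norm at most $\dim V$. Together with (4), this gives
$$\sum_j|\beta_j-\beta_j^{loc}|=\gamma,\qquad\sum_j|\beta_j^{loc}-\beta_j^C|\le\dim V.\tag{16}$$

**Whole KRR.** When trained on all samples but the $j$-th, whole KRR has error $-(Bf+B^\circ\eta)_j/\beta_j$ at $x_j$. By exchangeability and $\beta_j\le1$,
$$N\,\mathbb E\,\mathrm{Err}(\hat f_{whole})\ge\mathbb E\big[\|Bf\|^2+\|B^\circ\|_\sigma^2\big].\tag{17}$$

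**The partitioned estimator.** Let $e_j$ be the error at $x_j$ of rule (3), applied to row $j$ of $B_C$ and the other $n$ responses. The construction is symmetric in the indices $j>m$. So $\mathbb Ee_j^2=\mathbb E\,\mathrm{Err}(\hat f_C)\le4M^2$ for these indices, and
$$N\,\mathbb E\,\mathrm{Err}(\hat f_C)\le\mathbb E\sum_{j\le N}e_j^2+4M^2m.\tag{18}$$

Put $\zeta=B_Cf+B_C^\circ\eta$. Always $|e_j|\le2M$, and $|e_j|\le|\zeta_j|/\beta_j^C$ when $\beta_j^C>0$. Let $t_j$ be $\beta_j^C/\beta_0$ clipped to $[0,1]$. Then
$$e_j^2=t_j^2e_j^2+(1-t_j^2)e_j^2\le\frac{\zeta_j^2}{\beta_0^2}+8M^2\,\frac{|\beta_j^{loc}-\beta_j^C|}{\beta_0}.$$
Condition on the covariates and the grid, and sum over $j$ using (16):
$$\mathbb E_\eta\sum_je_j^2\le\beta_0^{-2}\big(\|B_Cf\|^2+\|B_C^\circ\|_\sigma^2\big)+11M^2\dim V.\tag{19}$$

**Comparing variances.** The projection $\Pi$ contracts each column, so $\|B_C\|_\sigma\le\|B_{loc}\|_\sigma$. By (4),
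$$\|B\|_\sigma^2\ge\|B_{loc}+\Xi\|_\sigma^2\ge\|B_{loc}\|_\sigma^2-2M^2\gamma .$$
By (16), the diagonal contributions to $\|B\|_\sigma^2$ and $\|B_C\|_\sigma^2$ differ by at most $2M^2(\gamma+\dim V)$. Therefore
$$\|B_C^\circ\|_\sigma^2\le\|B^\circ\|_\sigma^2+4M^2(\gamma+\dim V).\tag{20}$$

**Choice of $\Delta$.** Let $\Theta=\operatorname{diag}(\beta_j)$ and $\Delta=\rho(\Theta^{-1}-I)$. Then $\|\Delta\|\le1$, and $1\le\tau/2$ because $\rho\ge4\sqrt\chi$. Moreover,
$$G-\Delta=\rho(B^{-1}-\Theta^{-1})=-\rho B^{-1}B^\circ\Theta^{-1}.$$
Let $P$ be the spectral projection of $B$ onto its eigenvalues below $1/2$. A unit vector $v$ in the range of $P$ has $\|B^\circ v\|\ge\|\Theta v\|-\|Bv\|\ge1/4$. Hence $\operatorname{rank}P\le16\|B^\circ\|_F^2$. Also $\|(I-P)(G-\Delta)\|_F\le\frac83\rho\|B^\circ\|_F$. By (5),
$$\Phi(G-\Delta)\le24\|B^\circ\|_F^2\le24\|B^\circ\|_\sigma^2/\sigma^2 .$$

**Overall bound.** Given the covariates, the landmarks are fixed. Applying Lemmas 5 and 6 to (19) and (20) gives
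$$\mathbb E_{\omega,\eta}\sum_je_j^2\le\Big(\beta_0^{-2}+\kappa\epsilon\frac{M^2}{\sigma^2}\Big)\big(\|Bf\|^2+\|B^\circ\|_\sigma^2\big)+\kappa M^2\Psi .$$
Now use $\beta_0^{-2}\le1+3/\rho$ and $m\le\Psi$, together with (17) and (18). ∎

### 8.9 Proof of Theorem 3

The lower bound was shown in Section 5.3. For the upper bound, fix $\lambda$ and the landmarks, and draw $n$ points from $\mathcal P$ independently of the grid. Then $\operatorname{Tr}A$ and $\operatorname{Tr}A_{loc}$ are the empirical versions of $S(\lambda)$ and $\sum_iS_i(\lambda)$. Lemma 6 and $\Phi(G)\le4\operatorname{Tr}A$ give
$$\mathbb E\operatorname{Tr}A_{loc}\le(1+\kappa\epsilon)\,\mathbb E\operatorname{Tr}A+\kappa\Psi .$$
The map $X\mapsto\operatorname{Tr}X(X+\lambda)^{-1}$ is concave, so $\mathbb E\operatorname{Tr}A\le S(\lambda)$.

Neither $\Psi$ nor the partition depends on $n$. As $n\to\infty$, the empirical covariance operator of each cell converges to $\Sigma_i$ almost surely in Hilbert–Schmidt norm, so its eigenvalues converge. Fatou's lemma gives the bound. The last claim follows as in Section 8.7, since $S(\lambda)\le1/\lambda$. ∎

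### 8.10 Proof of Theorem 4

Draw $f\sim\mathcal N(0,\sigma^2G/\rho)$. The posterior mean is $Ay$ and the posterior covariance is $\sigma^2A$. So whole KRR has average risk $\sigma^2\operatorname{Tr}A/n$. Condition on the internal randomness of $\hat f$. The same calculation within each cell shows that $\hat f$ has average risk at least $\sigma^2\operatorname{Tr}A_{loc}/n$. It therefore suffices to prove, for every admissible partition, that
$$\gamma-\epsilon\operatorname{Tr}A\ge2c^dm\,\epsilon^{1-d}.$$

Each site carries $n/q^d=\rho$ points. Replication multiplies the nonzero eigenvalues of $G$ and $G_{in}$ by $\rho$. So both traces are unchanged if we take one point per site and $\rho=1$. In that case $\operatorname{Tr}A\le q^d$ and $\|G\|\le(\sum_{k\in\mathbb Z}e^{-k^2})^d\le2^d$. By (4),
$$\gamma\ge(1+2^d)^{-3}\|G_{out}\|_F^2 .$$

By the edge-isoperimetric inequality, a set of $k$ sites of $\mathbb Z^d$ has at least $2dk^{1-1/d}$ outgoing edges. Each cell has $k\le q^d/m$ sites, so the cells have at least $2dq^{d-1}m^{1/d}$ outgoing edges in total. Exactly $2dq^{d-1}$ of these leave the box. Each of the others contributes $e^{-2}$ to $\|G_{out}\|_F^2$. Since $m\ge2$,
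$$\gamma\ge4c\,q^{d-1}m^{1/d},\qquad\text{where } c:=\frac{d\,(1-2^{-1/d})}{2e^2(1+2^d)^3}.$$
Our choice of $q$ gives $c\,m^{1/d}/\epsilon\le q\le2c\,m^{1/d}/\epsilon$. Hence
$$\gamma-\epsilon q^d\ge2c\,q^{d-1}m^{1/d}\ge2c^dm\,\epsilon^{1-d}. \qquad∎$$

### 8.11 Proof of Proposition 1

For large $t$, $G=\frac12\mathbf 1\mathbf 1^\top+G'$ with $\frac14I\preceq G'\preceq I$. Here $\rho=n^{1/4}$. Put $H=G'+\rho I$, so that $\rho I\preceq H\preceq2\rho I$. By the Sherman–Morrison formula,
$$B\mathbf 1=\frac{\rho H^{-1}\mathbf 1}{1+\frac12\mathbf 1^\top H^{-1}\mathbf 1},\qquad\text{so}\qquad\|B\mathbf 1\|\le4\lambda\sqrt n .$$
All eigenvalues of $G$ but one are at most $1$, so $\operatorname{Tr}A^2\le1+n/\rho^2$. The risk of whole KRR is therefore at most $18n^{-3/2}$.

The kernel matrix of any cell has its eigenvalues in $[1/4,n/m]$. If the cell adds the ridge $\rho_i\ge0$ to this matrix, its mean squared error per point is at least
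$$\Big(\frac{\rho_i}{\rho_i+n/m}\Big)^2+\frac1{n(1+4\rho_i)^2}.$$
Let $s=n^{1/4}m^{-1/2}$, which lies in $[1,n/m]$. If $\rho_i\ge s$, the first term is at least $mn^{-3/2}/4$. Otherwise the second term is at least $mn^{-3/2}/25$. ∎
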